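# Quasi-homogeneous cones are dense among self-dual cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear game on a self-dual cone $K$ is given by a linear transformation $L$ and a point $e$ in the interior $K^\circ$. On a symmetric cone, automorphisms move $e$ to any prescribed position. A cone is quasi-homogeneous if its automorphisms move every $e$ into one compact subset of $K^\circ$. For a self-dual cone, we show that this happens exactly when a single $e$ gives the values of all games up to a bounded factor. Our main result is that, in every dimension $n\ge 3$, every self-dual cone is a limit of quasi-homogeneous self-dual cones whose only Lyapunov-like transformations are the multiples of the identity. None of these cones is symmetric. The proof glues Lorentz cones according to the complementarity conditions of a quadratic zero-sum game.

*MSC:* 52A20, 91A05, 90C33, 22E40

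*Keywords:* Self-dual cone, Value, Symmetric cone, Quasi-homogeneous cone, Divisible convex set, P-matrix

## 1. Introduction

This paper takes up a question suggested by Gowda's study [12] of linear games with a varying strategy set. Let $V$ be a real inner product space of dimension $n$ and let $K$ be a self-dual cone in $V$. For $e\in K^\circ$ and a linear transformation $L$ on $V$, the game $(L,e)$ of [13] has strategy set $\Delta(e):=\{x\in K:\langle x,e\rangle=1\}$ and value

$$v(L,e):=\max_{x\in\Delta(e)}\ \min_{y\in\Delta(e)}\langle L(x),y\rangle .$$

It was shown in [12] that, for an automorphism $A$ of $K$, the games $(L,e)$ and $(ALA^T,Ae)$ have the same value, and that one is completely mixed if and only if the other is. So on a homogeneous self-dual cone, that is, a symmetric cone, one choice of $e$ accounts for all games. As noted there, this reduction may fail on other self-dual cones. Symmetric cones are also rare: by the Koecher–Vinberg theorem and the classification of Euclidean Jordan algebras [11], each dimension has only finitely many, up to isomorphism.

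The natural weakening of homogeneity is the following. A cone $K$ is *quasi-homogeneous* if some compact subset of $K^\circ$ meets every orbit of $Aut(K)$ in $K^\circ$. We consider three questions: (i) what this property means for games, (ii) whether it forces a self-dual cone to be symmetric, and (iii) if not, how far it restricts the shape of the cone.

For (i), we show that it holds if and only if one can fix $e$ at the cost of a bounded factor in the value (Theorem 3). Questions (ii) and (iii) are answered by our main result (Theorem 11):

*Let $n\ge3$, let $K$ be any self-dual cone, and let $Z\subset K^\circ$ be compact. Then $Z$ lies in the interior of a quasi-homogeneous self-dual cone $C$ on which every Lyapunov-like transformation is a multiple of the identity.*

The cone $C$ is self-dual for the given inner product. Hence $Z\subset C\subset Z^*$, and $C$ is as close to $K$ as we wish. Thus homogeneity leaves finitely many self-dual cones, while quasi-homogeneity leaves a dense set of them. We also deduce that every proper cone of dimension $n\geq 3$ is a limit of linear images of such cones.

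Quasi-homogeneous cones that are not homogeneous go back to Vinberg and Kac [24]. When the group is discrete modulo scalars, their cross-sections are called *divisible convex sets*; see the surveys [3,8]. The known constructions use reflection groups, the bending of Johnson and Millson [16], and refinements of bending due to Kapovich [17] and to Blayac and Viaggi [5]. For $n=3$ there is also the parametrization by cubic differentials [19,20]. We know of no earlier result that prescribes the shape of such a cone while keeping it self-dual.

Our construction uses the idea of Gromov and Piatetski-Shapiro [14] of gluing arithmetic hyperbolic manifolds along common hypersurfaces. Hypersurfaces that meet in special configurations were treated in [6,17]. Here they meet at arbitrary angles, and self-duality adds a further difficulty. Flattening part of a Lorentz cone is a rank-one change of its quadratic form, the dual operation is a rank-one change of the inverse form, and the two do not commute. In Section 4 we carry out both at once by means of a linear complementarity problem. Section 5 provides compatible lattices for the resulting forms, Section 6 glues the pieces, and Section 7 draws the conclusions.

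## 2. Preliminaries

A *proper cone* is a closed convex cone that has nonempty interior and contains no line. For a set $Z$, we put $Z^*:=\{y:\langle x,y\rangle\ge0\ \forall x\in Z\}$, so that $K$ is self-dual when $K=K^*$. We write $x\le y$ for $y-x\in K$, and $cd^T$ for the map $x\mapsto\langle x,d\rangle c$. Convergence of cones means Hausdorff convergence of their intersections with the unit ball.

We use two elementary facts. First, a set with pairwise nonnegative inner products lies in a maximal such set, and a maximal one is a self-dual cone [2]. Second,

$$\text{if compact sets } Z_j \text{ exhaust } K^\circ \text{ and } Z_j\subset C_j=C_j^*,\ \text{ then } C_j\to K. \tag{1}$$

Here $K$ is self-dual. Indeed, $C_j$ lies between the cone generated by $Z_j$ and $Z_j^*$, and both of these converge to $K$.

A transformation $L$ is *Lyapunov-like* on a self-dual cone $K$ if $\langle L(x),y\rangle=0$ for all orthogonal $x,y\in K$. We say that $K$ has *Lyapunov rank one* if every such $L$ is a multiple of $I$. A *P-matrix* is a square matrix whose principal minors are all positive.

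We put $k:=\mathbb Q(\sqrt2)$, and *conjugation* refers to $\sqrt2\mapsto-\sqrt2$. If a quadratic form $q$ has exactly one positive square and is nondegenerate, each sheet of $\{q=1\}$ is a hyperbolic space, whose distance we denote by $d$. A subset is *quasiconvex* if the geodesics joining its points stay within a bounded distance of it.

The results that we quote are collected here.

**Theorem 1.**

1. [12,13] *On a self-dual cone $K$, an optimal strategy $\bar x$ of the maximizing player satisfies $L(\bar x)\ge v(L,e)e$. The sign of $v(L,e)$ does not depend on $e$. Also, $v(-L^T,e)=-v(L,e)$, and $v(ALA^T,Ae)=v(L,e)$ for $A\in Aut(K)$.*
2. [22] *$L$ is Lyapunov-like on $K$ if and only if $\exp(tL)K\subseteq K$ for all real $t$.*
3. [10,21] *If $M$ is a P-matrix, then for every vector $h$ the problem $z\ge0$, $w=Mz+h\ge0$, $\langle z,w\rangle=0$ has a unique solution, which is continuous in $h$.*
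4. [4,7,15,23] *Let $q$ be a form over $k$ of signature $(1,m)$ whose conjugate is definite, and let $H$ be a sheet of $\{q=1\}$. The isometries of $H$ with matrices over $\mathbb Z[\sqrt2]$ form a discrete cocompact group. Let $\Lambda$ be commensurable with this group, and let $\Gamma_0\subseteq\Lambda$ be a subgroup with a quasiconvex orbit. Then every finite subset of $\Lambda\setminus\Gamma_0$ is disjoint from some finite index subgroup containing $\Gamma_0$.* (The last statement is elementary for $m\le1$.)
5. [9, Chapter 3] *For every $\kappa\ge1$ there exist $m_0$ and $\kappa'$ with the following property. If a finite sequence in a hyperbolic space satisfies $\kappa^{-1}|i-j|-\kappa\le d(x_i,x_j)\le\kappa|i-j|$ whenever $|i-j|\le m_0$, then it satisfies these inequalities for all $i,j$ with $\kappa'$ in place of $\kappa$. Moreover, the geodesic joining its ends lies within $\kappa'$ of the sequence.*
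6. [18] *Suppose a compact connected manifold without boundary has an atlas with locally affine transition maps, and carries a smooth closed 1-form whose local primitives have positive definite Hessians. Then the developing map, obtained by continuing a chart along paths, is a diffeomorphism from the universal cover onto an open convex set containing no line.*

## 3. Some basic results

In this section $K$ is self-dual. We first find the best constant in comparing the values at two points.

**Theorem 2.** *Let $e,e'\in K^\circ$ and $\mu:=\min\{t:e'\le te\}$. Then $|v(L,e)|\le\mu^2|v(L,e')|$ for all $L$, and $\mu^2$ cannot be replaced by a smaller number.*

**Proof.** By passing to $-L^T$ if necessary, we may assume that $v:=v(L,e)>0$. An optimal $\bar x$ satisfies $L(\bar x)\ge ve\ge(v/\mu)e'$ and $\langle\bar x,e'\rangle\le\mu$. So the strategy $\bar x/\langle\bar x,e'\rangle$ secures at least $v/\mu^2$ in $(L,e')$. For $L=e(e')^T$ we have $v(L,e)=\mu$ and $v(L,e')=1/\mu$. $\square$

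Say that $e$ *represents $e'$ within $\kappa$* if there is an $A\in Aut(K)$ such that

$$\kappa^{-1}|v(L,e')|\le|v(ALA^T,e)|\le\kappa\,|v(L,e')|\quad\text{for all }L.$$

The two values have the same sign by Theorem 1, item 1.

**Theorem 3.** *The following are equivalent:*

(a) *$K$ is quasi-homogeneous.*

(b) *There exist $e\in K^\circ$ and $\kappa$ such that $e$ represents every $e'\in K^\circ$ within $\kappa$.*

(c) *For every $\kappa>1$, there is a finite subset of $K^\circ$ such that every $e'\in K^\circ$ is represented within $\kappa$ by one of its points.*

**Proof.** We have $v(L,e')=v(ALA^T,Ae')$. By Theorem 2, the displayed inequalities therefore hold exactly when $\kappa^{-1/2}e\le Ae'\le\kappa^{1/2}e$. For $\kappa>1$, this order interval is a compact neighborhood of $e$ in $K^\circ$, and these intervals exhaust $K^\circ$ as $\kappa\to\infty$. The equivalences follow. $\square$

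**Theorem 4.** *Let $n\ge3$ and let $Z\subset K^\circ$ be compact. Then $Z$ lies in the interior of a self-dual cone of Lyapunov rank one.*

**Proof.** Let $Z'\subset K^\circ$ be a compact neighborhood of $Z$. Take two orthogonal unit vectors in $K$ and write them as $(c\pm h)/\sqrt2$ with $c,h$ orthonormal. As $n\ge3$, there are distinct unit vectors $h_1,\dots,h_{n^2-1}$ in $c^\perp$ close to $h$. Put $x_j:=(c+h_j)/\sqrt2$ and $y_j:=(c-h_j)/\sqrt2$. Apart from $\langle x_j,y_j\rangle=0$, all inner products among these vectors and the points of $Z'$ are positive. This remains true when each $(x_j,y_j)$ moves in a small open set of orthonormal pairs.

If $\langle L(x),y\rangle=0$ on such an open set, then $L$ has an open set of eigenvectors and is scalar. So we can choose the pairs successively in such a way that the equations $\langle L(x_j),y_j\rangle=0$ have only scalar solutions. Any self-dual cone containing $Z'$ and these pairs has the required properties. $\square$

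## 4. An auxiliary quadratic game

In Sections 4–6, we fix a self-dual cone $K$, a compact set $Z\subset K^\circ$, and a unit vector $e\in K^\circ$. Choose $u_1,\dots,u_N\in K^\circ$ and $\varepsilon>0$ such that

$$Z\subset\big(\operatorname{cone}\{e+u_1,\dots,e+u_N\}\big)^\circ,\qquad 4\sqrt\varepsilon\,(1+\|u_i\|)<1\quad\text{for all } i. \tag{2}$$

For instance, take $u_i=tx_i-e$ with $t$ large, where the $x_i\in K^\circ$ generate a cone with $Z$ in its interior.

Let $J:=2ee^T-I$ and $Ua:=\sum a_iu_i$. For $x\in V$ and $a,b\in R^N$, consider the pay-off

$$\Phi(x,a,b):=\langle J(x-Ua),x-Ua\rangle+\langle 2x-Ua,Ub\rangle-\varepsilon\|a\|^2+\varepsilon\|b\|^2 .$$

We think of $x$ as a parameter, of $a\ge0$ as the maximizing variable, and of $b\ge0$ as the minimizing variable. Only the first order conditions will be used. The gradient of $\Phi$ is $2(y,-\alpha,\beta)$, where

$$y-Ub=J(x-Ua),\quad \alpha=\varepsilon a+U^T(y-\tfrac12Ub),\quad \beta=\varepsilon b+U^T(x-\tfrac12Ua). \tag{3}$$

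Put $z:=(a,b)$ and $w:=(\alpha,\beta)$, and let $\mathcal R$ be the space of quadruples $(x,y,z,w)$ satisfying (3). Since $J^2=I$, the space $\mathcal R$ is invariant under the exchange

$$(x,a,\alpha)\longleftrightarrow(y,b,\beta). \tag{4}$$

This symmetry will be the source of self-duality.

Eliminating $y$ gives

$$w=Mz+\begin{bmatrix}U^TJx\\U^Tx\end{bmatrix},\qquad M:=\varepsilon I+\begin{bmatrix}-U^TJU&\frac12U^TU\\-\frac12U^TU&0\end{bmatrix}.$$

By avoiding finitely many values of $\varepsilon$, we may assume that every principal submatrix $M_S$, $S\subseteq\{1,\dots,2N\}$, is invertible. Then

$$\mathcal R_S:=\{(x,y,z,w)\in\mathcal R:\ z_t=0\text{ for }t\notin S,\ \ w_t=0\text{ for }t\in S\}$$

contains exactly one quadruple for each $x$. Using this quadruple, define

$$Q_Sx:=y,\qquad \ell_{S,t}(x):=z_t+w_t,\qquad q_S(x):=\langle x,y\rangle=\Phi(x,a,b).$$

The last equality is Euler's identity. The form $q_S$ is a Schur complement in the restriction of $\Phi$ to $V\times R^S$, and $\nabla q_S=2Q_S$. In particular, $Q_S$ is self-adjoint. From $\langle b,\beta\rangle=0$ we get

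$$q_S(x)=\langle J(x-Ua),x-Ua\rangle-\varepsilon\|z\|^2\le\langle x-Ua,e\rangle^2-\varepsilon\|z\|^2. \tag{5}$$

Let

$$W_S:=\{x:\ q_S(x)>0,\ \langle x-Ua,e\rangle>0\}.$$

Write $S^\sharp$ for the set obtained from $S$ by exchanging the indices $i$ and $N+i$ for all $i\le N$. By (4),

$$Q_{S^\sharp}=Q_S^{-1},\qquad Q_S(W_S)=W_{S^\sharp},\qquad \ell_{S^\sharp,t^\sharp}\circ Q_S=\ell_{S,t}. \tag{6}$$

**Theorem 5.** *If $W_S\ne\emptyset$, then $q_S$ has signature $(1,n-1)$, the set $W_S$ is one of the two components of $\{q_S>0\}$, and $\det M_S>0$.*

**Proof.** Suppose $S$ contains $s_1$ indices of $a$ and $s_2$ indices of $b$. On $V\times R^S$, the form $\Phi$ is equivalent to $q_S\oplus\Phi_0$, where $\Phi_0$ is its restriction to $\{0\}\times R^S$. The matrix of $\Phi_0$ is $\operatorname{diag}(-I_{s_1},I_{s_2})M_S$.

Now $\Phi_0$ is positive definite on $\{a=0\}$, which has dimension $s_2$. On the other hand, $\Phi$ is negative definite on $\{b=0,\ \langle x-Ua,e\rangle=0\}$, which has codimension $s_2+1$. Since $q_S$ takes a positive value, the signatures of $q_S$ and $\Phi_0$ must be $(1,n-1)$ and $(s_2,s_1)$. The latter gives $\det M_S>0$. Finally, by (5), the linear function $\langle x-Ua,e\rangle$ of $x$ does not vanish on $\{q_S>0\}$. $\square$

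A *subcube* is a family

$$F=[S,T]:=\{S':\ S'\triangle S\subseteq T\}.$$

We write $T(F):=T$, identify $S$ with $[S,\emptyset]$, and abbreviate $[S,\{t\}]$ to $[S,t]$. Let

$$V_F:=\{x:\ell_{S,t}(x)=0\ \ \forall t\in T\},\qquad W_F:=W_S\cap V_F .$$

For $x\in V_F$, the quadruple of $\mathcal R_S$ has $z_t=w_t=0$ on $T$, and so belongs to $\mathcal R_{S'}$ for every $S'\in F$. Hence $V_F$, $W_F$, and the restrictions of $Q_S$, $q_S$ and all $\ell_{S,t}$ to $V_F$ do not depend on $S\in F$. We call $F$ *admissible* if $W_F\neq\emptyset$. Note that $F\subseteq E$ implies $W_E\subseteq W_F$.

**Theorem 6.** *Let $F$ be admissible, $T=T(F)$, and $\sigma\in\{\pm1\}^T$. For each $x\in V$ there is exactly one quadruple $(x,y,z,w)\in\bigcup_{S\in F}\mathcal R_S$ with $\sigma_t(z_t+w_t)\ge0$ for all $t\in T$. It depends continuously on $x$, and $x\mapsto\langle x,y\rangle$ is a $C^1$ function with gradient $2y$.*

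**Proof.** Let $S_0$ be the smallest member of $F$. Set $z_t=0$ outside $S_0\cup T$ and eliminate $z_{S_0}$ by means of $w_{S_0}=0$. This leaves $w_T=M'z_T+h(x)$ with $h$ linear. The principal minors of $M'$ are the numbers $\det M_S/\det M_{S_0}$, $S\in F$, which are positive by Theorem 5. So $\operatorname{diag}(\sigma)M'\operatorname{diag}(\sigma)$ is a P-matrix. Theorem 1, item 3, applied to the variables $\sigma_tz_t$ and $\sigma_tw_t$, gives existence, uniqueness and continuity.

The space $V$ is covered by finitely many polyhedral cones on each of which $\langle x,y\rangle=q_S(x)$ and $y=Q_Sx$ for some $S$. As $y$ is continuous, the last assertion follows. $\square$

Let $\mathcal P$ be the set of quadruples with $z,w\ge0$ that lie in some $\mathcal R_S$ and have $x\in W_S$. It contains the quadruple $\xi_0$ with $x=y=e$ and $z=0$. All entries of $w$ are positive at $\xi_0$.

**Theorem 7.** *For each $i$ there is a path in $\mathcal P$, starting at $\xi_0$, whose $x$-component is $e+su_i$, $0\le s\le1$.*

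**Proof.** At a point of $\mathcal P$, apply Theorem 6 with $T=\{t:z_t=w_t=0\}$ and all signs positive. This shows that the projection of $\mathcal P$ to the $x$-component is a local homeomorphism. It is therefore enough to show that a partial lift of the segment stays in a compact subset of $\mathcal P$.

The vectors $e,u_1,\dots,u_N$ have nonnegative inner products. Along a lift, (5) thus gives

$$\sqrt\varepsilon\,\|z\|\le\langle x-Ua,e\rangle\le\langle x,e\rangle\le1+\|u_i\|.$$

From $\alpha_i\ge0$ and $b\ge0$ we get $\langle y,u_i\rangle\ge-\varepsilon a_i$. Hence, by (2),

$$\frac{d}{ds}\langle x,y\rangle=2\langle y,u_i\rangle\ge-2\sqrt\varepsilon\,(1+\|u_i\|)>-\tfrac12 .$$

So the lift is bounded and satisfies $\langle x,y\rangle\ge\frac12$. By (5), it also satisfies $\langle x-Ua,e\rangle\ge1/\sqrt2$. These conditions confine it to a compact subset of $\mathcal P$. $\square$

## 5. A compatible family of lattices

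Extend $e$ to an orthonormal basis $e,e_2,\dots,e_n$, and take coordinates in the basis $2^{1/4}e,e_2,\dots,e_n$. The inner product and $J$ are then defined over $k$. The form $\langle Jx,x\rangle$ has matrix $\operatorname{diag}(\sqrt2,-1,\dots,-1)$, whose conjugate is negative definite.

The conditions imposed on $u_i$ and $\varepsilon$ are open, and the two embeddings of $k$ give a dense subset of $R^2$. So we may assume that $\varepsilon$ and the coordinates of the $u_i$ lie in $k$, with conjugates as close as we wish to $1$ and $0$, respectively. When $U=0$ and $\varepsilon=1$, every $q_S$ equals $\langle Jx,x\rangle$. By continuity, we may therefore assume that *every $q_S$ is defined over $k$ and has a negative definite conjugate.*

For an admissible $F$ and $S\in F$, let $H_F:=W_F\cap\{q_S=1\}$. This is a totally geodesic subspace of the hyperbolic space $H_S$, possibly a point. Let $G_F$ be the group of linear maps that preserve $q_S$, $W_S$, and each $\ell_{S,t}$ with $t\in T(F)$. These maps act trivially on $V/V_F$. For $S'\in F$, the self-adjoint map $Q_{S'}-Q_S$ vanishes on $V_F$, so $q_{S'}-q_S$ is a form on $V/V_F$. Hence $G_F$ does not depend on $S\in F$. Restriction identifies $G_F$ with the isometry group of $H_F$.

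Put $\theta(g):=(g^T)^{-1}$. For $g\in G_F$ we have $\theta(g)=Q_SgQ_S^{-1}$, so $\theta(G_F)=G_{F^\sharp}$ by (6). Let $\Lambda$ be the intersection of the level $3$ congruence subgroup of $GL_n(\mathbb Z[\sqrt2])$ with its image under $\theta$. It is torsion-free, $\theta$-invariant, and of finite index. Since $V_F$ and its $q_S$-orthogonal complement are defined over $k$, Theorem 1, item 4, applies to the group $\Lambda_F:=\Lambda\cap G_F$ acting on $H_F$.

Fix a point $o_F\in H_F$ for every admissible $F$. Let $\mathcal E(F)$ consist of the admissible subcubes containing $F$, together with an extra symbol $o$. When working in $H_F$, we put $H_o:=\{o_F\}$. For $E,E'\in\mathcal E(F)$, let $E\vee E'$ be the smallest subcube containing both. If that subcube is not admissible, or if one of $E,E'$ is $o$, let $E\vee E':=o$.

There is a constant $c\ge1$ such that $d(o_F,o_E)\le c$ whenever $F\subseteq E$ are admissible, and

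$$d(x,H_{E\vee E'})\le d(x,H_E)+d(x,H_{E'})+c\qquad(x\in H_F,\ \ E,E'\in\mathcal E(F)). \tag{7}$$

To see this, we may assume that $E,E'\ne o$. For $S\in F$, the quantities $\sinh d(x,H_E)$ and $\sum_{t\in T(E)}|\ell_{S,t}(x)|$ are comparable, since both are given by norms on $V/V_E$. This proves (7) when $E\vee E'\ne o$. Otherwise $q_S$ is negative semidefinite on $V_E\cap V_{E'}$. It is also nondegenerate there, because its conjugate is definite. So some $h\in H_S$ is $q_S$-orthogonal to $V_E\cap V_{E'}$. Then $\cosh d(x,h)=\langle Q_Sh,x\rangle$ is a linear combination of the $\ell_{S,t}(x)$ with $t\in T(E)\cup T(E')$, and (7) follows again.

The next proof is a combination and separability argument, in the spirit of [1,15].

**Theorem 8.** *For every $r\ge0$ there are finite index subgroups $\Gamma_F\subseteq\Lambda_F$, one for each admissible $F$, such that, with $\Gamma_o:=\{I\}$:*

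(a) *$\Gamma_E\subseteq\Gamma_F$ whenever $F\subseteq E$, and $\theta(\Gamma_F)=\Gamma_{F^\sharp}$.*

(b) *If $E,E'\in\mathcal E(F)$, $\gamma\in\Gamma_F$, and $d(H_E,\gamma H_{E'})\le r$, then $\gamma\in\Gamma_E\Gamma_{E'}$.*

**Proof.** We prove by downward induction on $p$ that, for every $r$, such groups exist for the admissible subcubes with $|T(F)|\ge p$. For $p>2N$ there is nothing to prove. Given $r$, take groups for $|T(F)|>p$ that satisfy (a), and satisfy (b) with a large number $R\ge r$ in place of $r$. The choice of $R$ will depend only on $r$ and $c$.

Fix $F$ with $|T(F)|=p$. Let $\mathcal E':=\mathcal E(F)\setminus\{F\}$, and let $\Gamma_0\subseteq\Lambda_F$ be generated by the $\Gamma_E$, $E\in\mathcal E'$. Form a graph whose vertices are the triples

$$(E,\ \delta\Gamma_E,\ x),\qquad E\in\mathcal E',\quad\delta\in\Gamma_0,\quad x\in\delta H_E .$$

Two vertices are adjacent when their cosets meet and their points are at distance at most $c$.

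*Step 1. If the cosets of two vertices meet, their distance in the graph is at most $\kappa(d(x,x')+1)$, where $x,x'$ are their points and $\kappa\ge c$ depends only on $c$.*

After a translation, both cosets contain $I$, so that $x\in H_E$ and $x'\in H_{E'}$. By (7), some $x''\in H_{E\vee E'}$ is within $d(x,x')+c$ of $x$. This point is within $c$ of both $H_E$ and $H_{E'}$. Move in $H_E$ from $x$ to a point within $c$ of $x''$, pass through the vertex $(E\vee E',\Gamma_{E\vee E'},x'')$, and move in $H_{E'}$ to $x'$. This proves the claim. Since the $\Gamma_E$ generate $\Gamma_0$, it also shows that the graph is connected.

*Step 2. Given $m$, if $R$ is large in terms of $m$ and $c$, then the cosets along any path of length at most $m$ have a common element.*

Suppose this is known for an initial part of the path, with labels $E_0,\dots,E_j$ and last point $x$. Translate so that the common element is $I$. By repeated use of (7), the distance from $x$ to $H_D$, where $D:=E_0\vee\dots\vee E_j$, is bounded in terms of $m$ and $c$.

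The next coset has the form $\gamma\Gamma_{E'}$ with $\gamma\in\Gamma_{E_j}$. If $E_j=o$, it contains $I$. Otherwise $\gamma^{-1}x$ lies in $H_{E_j}$ and within $c$ of $H_{E'}$. It is therefore within $2c$ of $H_{D'}$, where $D':=E_j\vee E'$. So $d(H_D,\gamma H_{D'})$ is bounded in terms of $m$ and $c$, and replacing $o_F$ by $o_{E_j}$ changes this distance by at most $2c$. Property (b) for $E_j$ now gives $\gamma=\gamma_1\gamma_2$ with $\gamma_1\in\Gamma_D$ and $\gamma_2\in\Gamma_{D'}$. By (a), $\gamma_1$ belongs to $\Gamma_{E_0},\dots,\Gamma_{E_j}$ and to $\gamma\Gamma_{E'}$.

*Step 3. The choice of $\Gamma_F$.*

Take $m_0$ and $\kappa'$ from Theorem 1, item 5. Fix $m\ge\max\{m_0,\kappa'(r+\kappa')\}$ and choose $R$ as in Step 2. By Steps 1 and 2, that item applies to the points along every shortest path in the graph. This has two consequences.

First, the set of points of all vertices is quasiconvex. It lies within a bounded distance of $\Gamma_0o_F$, because each $H_E/\Gamma_E$ is compact. So $\Gamma_0$ has a quasiconvex orbit.

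Second, suppose $E,E'\in\mathcal E'$, $\gamma\in\Gamma_0$, and $d(H_E,\gamma H_{E'})\le r$. Then two vertices with cosets $\Gamma_E$ and $\gamma\Gamma_{E'}$ are joined by a path of length at most $m$. By Step 2, $\gamma\in\Gamma_E\Gamma_{E'}$.

For $E,E'\in\mathcal E'$, the elements $\lambda\in\Lambda_F$ with $d(H_E,\lambda H_{E'})\le r$ form finitely many double cosets $\Gamma_E\lambda\Gamma_{E'}$, by cocompactness and discreteness. Choose representatives for them. By Theorem 1, item 4, there is a finite index subgroup $\Gamma'_F\supseteq\Gamma_0$ of $\Lambda_F$ that omits all representatives lying outside $\Gamma_0$. Then (b) holds for $\Gamma_F'$; it is trivial when $E$ or $E'$ equals $F$.

Having done this for all $F$ with $|T(F)|=p$, put $\Gamma_F:=\Gamma'_F\cap\theta(\Gamma'_{F^\sharp})$. This group contains $\Gamma_0$, since the groups chosen earlier are permuted by $\theta$. It satisfies (a) and (b). $\square$

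## 6. The construction of the cone

The paths in Theorem 7 are compact. Choose $r$ so large that $d(o_S,x/\sqrt{q_S(x)})\le r$ whenever a quadruple on one of them lies in $\mathcal R_S$, and take the groups given by Theorem 8. We call the nonempty sets $W_{[S,t]}$ the *walls* of $W_S$. For a quadruple as above, property (b) with $E=o$ shows that

$$\gamma\in\Gamma_S,\quad x\in\gamma W_{[S,t]}\quad\Longrightarrow\quad \ell_{S,t}(x)=0. \tag{8}$$

Put $X_F:=W_F/\Gamma_F$. By (b) with $E=E'$, the space $X_E$ embeds as a closed subset of $X_F$ whenever $F\subseteq E$. By (b) again, two such subsets $X_E$ and $X_{E'}$ intersect in $X_{E\vee E'}$, or are disjoint if $E\vee E'=o$. So for each $p\in X_S$ there is a largest subcube $F(p)\ni S$ with $p\in X_{F(p)}$. The same subcube is obtained if $p$ is regarded as a point of $X_{S'}$ with $S'\in F(p)$, since in both cases it is characterized by the fact that $p$ lies in no $X_E$ with $E\supsetneq F(p)$.

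We cut $X_S$ open along the images of its walls, by setting

$$Y_S:=\{(p,\sigma):\ p\in X_S,\ \ \sigma\in\{\pm1\}^{T(F(p))}\}.$$

To describe the topology, let $F=F(p)$ and lift $p$ to $x\in W_F$. The translates of the walls are locally finite. So a small ball $B$ about $x$ has the following properties for every $S\in F$: it lies in $W_S$, it injects into $X_S$, and the only translates of walls that it meets are the $W_{[S,t]}$ with $t\in T(F)$. The part of $Y_S$ over $B$ is then the disjoint union, over $\sigma\in\{\pm1\}^{T(F)}$, of the sets

$$B_{S,\sigma}:=\{x'\in B:\ \sigma_t\ell_{S,t}(x')\ge0\ \ \forall t\in T(F)\}.$$

Here $x'$ carries those signs $\sigma_t$ for which $\ell_{S,t}(x')=0$. Two lifts of $p$ in $W_F$ differ by an element of $\Gamma_F$, which preserves these functionals. So the local descriptions agree. They make $Y_S$ a Hausdorff space with a proper map onto $X_S$.

Let $X$ be the union of the $Y_S$, where $(p,\sigma)\in Y_S$ is identified with $(p,\sigma)\in Y_{S'}$ for all $S'\in F(p)$. Positive scalars act on $X$, and the forms $q_S$ define a positive function $q$ on $X$. By (6) and Theorem 8(a), the maps $Q_S$, together with the relabeling $t\mapsto t^\sharp$ of the signs, define an involution $\iota$ of $X$.

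**Theorem 9.** *The space $X$ is an $n$-manifold without boundary, and it is compact modulo positive scalars. It has an atlas whose transition maps are locally linear, with determinant $\pm1$. The function $q$ is $C^1$, and in suitable charts $\iota$ is given by $\frac12\nabla q$.*

**Proof.** The spaces $Y_S$ and $Y_{S'}$ are glued along the closed subsets lying over $X_{[S,S\triangle S']}$. The gluing map is a homeomorphism, because $\ell_{S,t}=\ell_{S',t}$ on $V_{[S,S\triangle S']}$. As there are finitely many pieces, $X$ is Hausdorff. It is compact modulo scalars, since each $H_S/\Gamma_S$ is compact.

With $p,\sigma,F,B$ as above, the sets $B_{S,\sigma}$, $S\in F$, together form an open neighborhood of $(p,\sigma)$ in $X$. Its natural map to $B$ is onto, by the existence part of Theorem 6. If $x'\in B_{S,\sigma}\cap B_{S',\sigma}$, the uniqueness part shows that the two quadruples over $x'$ coincide. Then $\ell_{S,t}(x')=0$ for $t\in S\triangle S'$, so the two copies of $x'$ are identified in $X$. The map is thus a bijection. It is a homeomorphism on each of finitely many closed pieces, and hence a homeomorphism. We take these maps as charts.

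Suppose two charts contain a point $(p',\sigma')$. They give two lifts of $p'$ in $W_{F(p')}$, which differ by some $\gamma\in\Gamma_{F(p')}$. This $\gamma$ lies in $\Gamma_S$ for every $S\in F(p')$, so it is the transition map on a whole neighborhood of the point. It preserves a nondegenerate form, so $\det\gamma=\pm1$. The assertions on $q$ and $\iota$ follow from Theorem 6, using the charts centered at $x$ and $Q_Sx$. $\square$

**Theorem 10.** *There is a quasi-homogeneous self-dual cone $C$ with $Z\subset C^\circ$.*

**Proof.** By (8), the image of $e$ in $X_\emptyset$ lies on no wall. It defines a point $p_0\in X$ fixed by $\iota$. Replace $X$ by the component of $p_0$.

*Convexity.* On a Lorentz cone $W_S$, the function $-\log q_S$ has a positive definite Hessian and $\sqrt{q_S}$ is concave. In a chart, $q$ is $C^1$ and agrees with the forms $q_S$ on finitely many polyhedral pieces. By restricting to lines, we see that $\varphi:=-\log q$ is locally strongly convex and that $f:=\sqrt q$ is locally concave.

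The form $d\varphi$ descends to the compact affine manifold $X/(x\sim2x)$. To smooth it, take a finite partition of unity $\chi_j$ subordinate to charts, local primitives $\varphi_j$, and mollifications $\tilde\varphi_j$. The closed form

$$d\varphi+d\sum_j\chi_j(\tilde\varphi_j-\varphi_j)$$

is smooth, since the $\varphi_j$ differ locally by constants. The Hessian of a primitive is $\sum\chi_j\nabla^2\tilde\varphi_j$, which is uniformly positive definite, plus terms controlled by the $C^1$ norms of the $\tilde\varphi_j-\varphi_j$. These norms can be made arbitrarily small. So Theorem 1, item 6, applies.

We develop starting from the chart centered at $e$. The developing map commutes with positive scalars, and so identifies the universal cover of $X$ with the interior of a proper cone $C$. The deck transformations form a group $\Gamma\subset Aut(C)$ with determinants $\pm1$. By Theorem 9, $\Gamma$ and the positive scalars move every point of $C^\circ$ into a fixed compact subset. Thus $C$ is quasi-homogeneous.

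*Self-duality.* We now regard $q$ and $f$ as $\Gamma$-invariant functions on $C^\circ$. Lift $\iota$ to the homeomorphism of $C^\circ$ that fixes $e$. By Theorem 9, this lift is locally of the form $A\circ\frac12\nabla q$ with $A$ linear and invertible. Hence $\nabla q$ is an open map, and $A$ is uniquely determined and locally constant. Since $A=I$ near $e$, we obtain

$$\nabla q(C^\circ)=C^\circ. \tag{9}$$

The function $f$ is positive, concave, and homogeneous of degree one. So $\langle\nabla f(x),x'\rangle\ge f(x')>0$ for all $x,x'\in C^\circ$. By (9), $C\subseteq C^*$.

Next we show that $f$ tends to zero at the boundary of $C$. Suppose that $x_j\to x\in\partial C$ and that $f(x_j)$ is bounded away from zero. These numbers are also bounded above, by concavity. Write $x_j=f(x_j)g_jh_j$, with $g_j\in\Gamma$ and $h_j$ in a compact subset of $C^\circ$. The maps $g_j$ preserve $C$ and the vectors $g_jh_j$ are bounded, so the $g_j$ are bounded. Since $|\det g_j|=1$, a subsequence converges to an automorphism of $C$. This gives $x\in C^\circ$, a contradiction.

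For $y\in(C^*)^\circ$, the maximum of $f$ on the compact set $\{x\in C:\langle x,y\rangle=1\}$ is therefore attained in $C^\circ$. At that point, $\nabla q$ is a positive multiple of $y$. By (9), $y\in C$. Hence $C=C^*$.

*Position.* Consider a path from Theorem 7. By (8), the walls through the image in $X_S$ of one of its points are indexed exactly by the $t$ with $z_t=w_t=0$. Taking all signs positive, we obtain a path in $X$ starting at $p_0$. In the chart centered at $e+su_i$, this path is $s'\mapsto e+s'u_i$ for $s'$ near $s$, and the transition maps between these charts along the path are the identity. So the path develops onto the segment from $e$ to $e+u_i$. Thus $e+u_i\in C$ for all $i$, and (2) gives $Z\subset C^\circ$. $\square$

## 7. The density theorem and some consequences

**Theorem 11.** *Let $n\ge3$, let $K$ be a self-dual cone in $V$, and let $Z\subset K^\circ$ be compact. Then there is a self-dual cone $C$ in $V$ such that:*

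(a) *$Z\subset C^\circ$ and $C\subseteq Z^*$.*

(b) *$C$ is quasi-homogeneous.*

(c) *$C$ has Lyapunov rank one.*

*Such a cone is irreducible and is not symmetric, and $Aut(C)$ is discrete modulo positive scalars. The self-dual cones satisfying* (b) *and* (c) *are dense among all self-dual cones in $V$.*

**Proof.** By Theorem 4, we may replace $K$ by a self-dual cone $K_1$ of Lyapunov rank one with $Z\subset K_1^\circ$. Apply Theorem 10 to compact sets that contain $Z$ and exhaust $K_1^\circ$. We obtain self-dual cones $C_j$ satisfying (a) and (b), and $C_j\to K_1$ by (1).

Suppose that infinitely many $C_j$ fail (c). Then they have Lyapunov-like transformations $L_j$ of trace zero and norm one, and a subsequence converges to some $L$. Passing to the limit in $\exp(tL_j)C_j\subseteq C_j$, we find from Theorem 1, item 2, that $L$ is Lyapunov-like on $K_1$. This is impossible, as $L$ is not scalar. So (c) holds for large $j$.

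By (c), the Lie algebra of $Aut(C)$ consists of the multiples of $I$. Hence $Aut(C)$ is discrete modulo positive scalars and cannot be transitive on $C^\circ$. The projection onto a proper direct summand would be Lyapunov-like, so $C$ is irreducible. Density follows from (1). $\square$

We now return to games, and indicate the cone by a subscript.

**Corollary 1.** *Let $n\ge3$, let $K$ be self-dual, $e\in K^\circ$, and $\eta>0$. There is a self-dual cone $C$, which is not symmetric and has $e\in C^\circ$, such that*

$$|v_C(L,e)-v_K(L,e)|\le\eta\|L\|\quad\text{for all }L .$$

*On this cone, $e$ represents every point of $C^\circ$ within some fixed constant, and finitely many points suffice to represent all points of $C^\circ$ within $1+\eta$.*

**Proof.** As $Z$ exhausts $K^\circ$ in Theorem 11, the sets $\Delta_C(e)$ converge to $\Delta_K(e)$ in the Hausdorff metric. On bounded sets, $\langle L(x),y\rangle$ is Lipschitz with a constant proportional to $\|L\|$. This gives the inequality. The other assertions follow from Theorem 3 and its proof. $\square$

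Up to a linear change of coordinates, the same cones approximate every proper cone.

**Corollary 2.** *Let $n\ge3$, and let $C_1,C_2$ be proper cones with $C_1\setminus\{0\}\subset C_2^\circ$. Then there exist an invertible linear map $A$ and a quasi-homogeneous self-dual cone $C$ of Lyapunov rank one such that $C_1\subseteq A^{-1}(C)\subseteq C_2$.*

**Proof.** Take a unit vector $p\in C_2^\circ\setminus C_1$. Neither $p$ nor $-p$ lies in $C_1$, so some unit vector $h\in(C_1^*)^\circ$ is orthogonal to $p$. Let $A$ be self-adjoint, with $Ah=th$, $Ap=t^{-1}p$, and $A=I$ on $\{h,p\}^\perp$. As $t\to\infty$,

$$t^{-2}A^2\to hh^T\qquad\text{and}\qquad t^{-2}A^{-2}\to pp^T .$$

So for large $t$, any two nonzero vectors of $A(C_1)$ have a positive inner product, and the same is true of $A^{-1}(C_2^*)$. Also, $\langle Ax,A^{-1}y\rangle=\langle x,y\rangle>0$ for nonzero $x\in C_1$ and $y\in C_2^*$.

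Let $Z$ be the set of unit vectors in $A(C_1)\cup A^{-1}(C_2^*)$. A neighborhood of $Z$ has pairwise positive inner products, so $Z$ lies in the interior of a self-dual cone. Theorem 11 gives a cone $C$ containing $A(C_1)$ and $A^{-1}(C_2^*)=(A(C_2))^*$. Taking duals in the second inclusion, we get $C\subseteq A(C_2)$. $\square$

**Remarks.** By Corollary 2, every convex body of dimension at least two is a limit of affine images of strategy sets $\Delta(e)$ of the cones in Theorem 11. In the language of [3], the divisible convex sets whose cones are self-dual for some inner product are dense among all properly convex sets. The proof gives no explicit bound for the constant, or for the number of points, in Corollary 1.
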